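# The Energy Cost of Strategyproofness in Wireless Powered Spatial Crowdsourcing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless powered spatial crowdsourcing, a mobile base station (BS) is placed according to the workers' reported locations and rewards them with charging power. Existing deployment mechanisms treat the received power as independent of the report. We ask what strategyproofness costs when the BS sets its radiated power from the reports, while each worker harvests according to its true distance. We consider $N\ge2$ workers, each of which must receive a promised power, a path-loss exponent $\alpha\ge2$, and a square area whose half-diagonal is $R\ge2$ times the BS height. Ignoring the reports gives the approximation ratio $(1+R^2)^{\alpha/2}$. When uplink power is neglected, we prove by circle inversion that every deterministic strategyproof mechanism has ratio at least $\beta R^\alpha$. The factor $\beta$ equals $1$ if the workers split into two groups of equal total promised power. With uplink costs, the bound holds up to a factor $1-O(N/R)$, and ignoring the reports is optimal in the limit of many small workers. Lotteries do much better. For equal promises and no peak-power limit, the optimal ratio under strategyproofness in expectation is $\Theta(\sqrt{\min\{N,R^\alpha\}})$, with or without uplink costs.

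## I. Introduction

Wireless power transfer allows a spatial crowdsourcing (SC) platform to pay its workers in energy. In the framework of Jiao, Wang, Niyato, Lin and Kim [1], the platform first promises each worker a charging power. The workers then report their locations, and the platform deploys a mobile BS so as to keep these promises cheaply. The authors of [1] use generalized medians to prevent a worker from pulling the BS towards itself.

Energy, however, differs from money. Its value to the recipient depends on the very location that the platform is trying to learn. In [1], a worker receives exactly its promised power whatever it reports. This is appropriate if the BS can measure the true path loss. Otherwise, the BS must compute its radiated power from the report, and a second manipulation appears.

For example, suppose that three workers stand at the center of the $200\,\mathrm m\times200\,\mathrm m$ area used in [1], with the BS at height $10\,\mathrm m$ and $\alpha=2$. One worker claims to be at a corner. The median does not move, the BS compensates for the claimed distance, and the dishonest worker harvests $201$ times its share.

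The platform may respond by designing the location and the radiated powers jointly. This raises the question of this paper: *how much power does a strategyproof platform need when its rewards are subject to path loss?* Our contributions are as follows.

- We prove an inversion property. Without uplink costs, a worker at horizontal distance $a$ from a BS of height $h<a$ can move its report to distance $h^2/a$ on the same ray. No deterministic strategyproof mechanism then changes the BS location or that worker's radiated power.
- In the same setting, we deduce that the best deterministic ratio lies between $\beta R^\alpha$ and $(1+R^2)^{\alpha/2}$. The upper bound ignores the reports. The lower bound needs neither anonymity nor continuity.
- We extend the lower bound to uplink costs, both for $N=o(R)$ and for many small workers. For many small workers with independent, finitely supported locations and no uplink costs, the reports do not help in expectation either.
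- For equal promises and unlimited peak power, we determine the optimal randomized ratio for all $N,R\ge2$, up to a factor depending only on $\alpha$.

Section II reviews earlier work and Section III gives the model. Sections IV and V treat deterministic and randomized mechanisms. Section VI discusses the assumptions and Section VII concludes.

## II. Related Work and Motivations

Strategyproof location without transfers goes back to Moulin [2], and its approximation theory to Procaccia and Tennenholtz [3]. For an elevated BS, the authors in [4] proved the ratio $2^{(3\alpha-4)/2}$ for the weighted median. For unweighted sums of $\alpha$-th powers of planar distances, the coordinate-wise median is optimal among deterministic anonymous strategyproof mechanisms [5]. Its exact ratio $2^{\alpha-1}$ was recently established in [6], [7]. These ratios do not depend on the size of the area, and in these models a report affects only the location. In [8], distances are multiplied by a location-dependent factor, but the factor is given in advance and is not a transfer.

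Incentives in wireless power transfer have been studied separately. The closest work is [9], where sensors may misreport their channel gains to an access point that divides its power among them. Wireless power is treated as a public good in [10] and as the payment in a relay auction in [11]. To our knowledge, the joint choice of a location and of transfers that decay with private distances has not been analyzed.

We use several known ideas. Lemma 1 is an analogue of the uncompromisingness property of Border and Jordan [12], and we apply it to a two-cluster profile in the manner of [3]. The two-point incentive inequality and the construction of truthful menus from supporting functions are standard [13]. Lemma 4 is a form of the principle that few independent agents can be pivotal [14], [15].

## III. System Model: Charging Power as the Reward

### A. Power cost model

We measure lengths in units of the BS height. The task area is $\mathcal A=[-\ell,\ell]^2$, with half-diagonal $R=\sqrt2\,\ell\ge2$. For a worker at $x\in\mathcal A$ and a BS above $y\in\mathcal A$, let
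$$d(x,y)=\sqrt{1+|x-y|^2},\qquad \rho(x,y)=d(x,y)^\alpha,\qquad\alpha\ge2 .$$
Write $\Lambda=(1+R^2)^{\alpha/2}$ for the path loss from the center to a corner, and $\bar\rho=(1+4R^2)^{\alpha/2}$ for the largest path loss.

Worker $i\in\{1,\dots,N\}$, where $N\ge2$, has been promised a power $P_i>0$. Its *share* is $w_i=P_i/\sum_jP_j$, and $w_{\max}=\max_iw_i$. Up to a common conversion factor, the BS radiates $P_iT_i$ for worker $i$. If the worker is at $x$, it harvests $P_iT_i/\rho(x,y)$ and spends $c_i\rho(x,y)$ on its uplink. These are the power laws of [1]. Only the locations are private.

### B. Utility functions and mechanisms

After we divide by $P_i$ and drop the constant sensing cost, the utility of worker $i$ at $x$ is
$$u_i=\frac{T_i}{\rho(x,y)}-\gamma_i\rho(x,y),\qquad\gamma_i=c_i/P_i .$$
We assume throughout that $\theta_i:=\gamma_i\bar\rho\in[0,1]$. In [1], a worker that may be anywhere in $\mathcal A$ participates only if this holds. "No uplink costs" means that all $\theta_i=0$.

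**Definition 1.** A *mechanism* maps reports $\mathbf x\in\mathcal A^N$ to a location $y\in\mathcal A$ and powers $T_i\ge\rho(x_i,y)$, so that every truthful worker receives its promise. It is *strategyproof* if truthful reporting maximizes each worker's utility, whatever the others report. Its *approximation ratio* is
$$\Gamma=\sup_{\mathbf x}\frac{\sum_iw_iT_i(\mathbf x)}{\mathrm{OPT}(\mathbf x)},\qquad \mathrm{OPT}(\mathbf x)=\min_{y\in\mathcal A}\sum_iw_i\rho(x_i,y)\ge1 .$$
A *randomized* mechanism must satisfy $T_i\ge\rho(x_i,y)$ in every outcome. Its utilities and cost are taken in expectation.

The benchmark OPT is the normalized optimal crowdsourcing cost of [1].

**Proposition 1.** *The fixed (FIX) mechanism, which always outputs $y=0$ and $T_i=\Lambda$, is strategyproof and has ratio $\Lambda$.*

*Proof.* It ignores the reports, and $\rho(x,0)\le\Lambda$ on $\mathcal A$. The smallest value of OPT is $1$. ∎

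Below, $C,C_0,C_1$ and all implied constants depend only on $\alpha$, and $C$ may change from line to line. We use three elementary facts.

- **(F1)** We have $d(x,y)\le d(x,z)+|z-y|$. Also, $\rho(x,y)$ is at most $2^{\alpha-1}(\rho(x,z)+\rho(z,y))$ and at most $2^{\alpha/2}\rho(x,z)\rho(z,y)$.
- **(F2)** In each argument, $\log\rho$ is $\frac\alpha2$-Lipschitz, and $\gamma_i\rho$ is $\frac{\alpha\theta_i}{2R}$-Lipschitz on $\mathcal A$.
- **(F3)** For $f=\rho(\cdot,y)^{\pm1}$, we have $|\nabla f|,\|\nabla^2f\|\le Cf$.

## IV. Deterministic Deployment and Charging Mechanisms

We measure how evenly the shares can be split by
$$\beta=2\max_{\mathcal S\subseteq\{1,\dots,N\}}\min\Big\{\sum_{i\in\mathcal S}w_i,\sum_{i\notin\mathcal S}w_i\Big\}.$$
Assigning each worker in turn to the lighter side shows that $\beta\ge1-w_{\max}$. For equal shares and even $N$, we have $\beta=1$.

### A. Worst-case performance without uplink costs

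If $a=|x-y|>1$, we call $x^*=y+(x-y)/a^2$ the *inverse of $x$ about $y$*. It lies between $y$ and $x$, and hence in $\mathcal A$. Expanding the squares gives, for every $z$,
$$a^2d(x^*,z)^2-d(x,z)^2=(a^2-1)|z-y|^2. \tag{1}$$

**Lemma 1 (Inversion).** *Let $\theta_i=0$. Suppose that a deterministic strategyproof mechanism outputs the location $y$ when worker $i$ reports $x$, where $|x-y|>1$. If this report alone is replaced by its inverse about $y$, then $y$ and $T_i$ do not change.*

*Proof.* Let $(y,T)$ and $(y',T')$ be the two outcomes for worker $i$. Strategyproofness gives
$$\frac T{\rho(x,y)}\ge\frac{T'}{\rho(x,y')},\qquad\frac{T'}{\rho(x^*,y')}\ge\frac T{\rho(x^*,y)} .$$
Multiplying them shows that $\rho(x,\cdot)/\rho(x^*,\cdot)$ is at least as large at $y'$ as at $y$. By (1), $y$ is the unique maximizer of this function. Thus $y'=y$, and the two inequalities give $T'=T$. ∎

The next inequality compares a two-cluster profile with its inverse.

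**Lemma 2.** *Let $\tau=1$ and $R\ge2$, or let $\tau=3/2$ and $R\ge8$. Put $\hat a=a$ for $0\le a\le\tau$ and $\hat a=1/a$ for $a>\tau$. If $a_1,a_2\ge 0$ and $a_1+a_2\ge2R$, then*
$$1+\frac{a_1^2+a_2^2}2\ \ge\ R^2\Big(1+\frac{(\hat a_1+\hat a_2)^2}4\Big).$$

*Proof.* Let $a_1\le a_2$, $m=(a_1+a_2)/2\ge R$ and $t=(m-a_1)^2$. The left side is $1+m^2+t$, so it suffices to prove $1+t\ge m^2(\hat a_1+\hat a_2)^2/4$. Note that $1+(m-1)^2\ge m^2/2$.

If $a_1>\tau$, the claim reads $(1+t)(m^2-t)^2\ge m^4$, where $0\le t\le(m-1)^2$. The left side is log-concave in $t$, so we only check the endpoints. At $t=0$ it equals $m^4$. At $t=(m-1)^2$ it is at least $(m^2/2)(2m-1)^2\ge\frac98m^4$.

If $a_1\le\tau$, then $t\ge(m-\tau)^2$ and $\hat a_1+\hat a_2\le\tau+1/(2m-\tau)$. For $\tau=1$, this sum is at most $4/3$, and $1+t\ge m^2/2\ge4m^2/9$. For $\tau=3/2$, it is at most $8/5$, and $t\ge(4m/5)^2$. ∎

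**Theorem 1.** *Without uplink costs, every deterministic strategyproof mechanism has $\Gamma\ge\beta R^\alpha$.*

*Proof.* Let $\mathcal S$ attain $\beta$ and let $q$ be a corner of $\mathcal A$. In the profile $\mathbf x$, place $\mathcal S$ at $q$ and the other workers at $-q$. Let $y$ be the resulting location, and put $a_1=|q-y|$ and $a_2=|q+y|$. Then $a_1+a_2\ge2R$.

Form $\mathbf x^*$ by inverting about $y$ every report at distance more than $1$ from $y$. By Lemma 1, the BS stays at $y$ when these reports are changed one at a time, in any order. We claim that
$$T_i(\mathbf x^*)\ge\rho(x_i,y)\quad\text{for every }i. \tag{2}$$
If the report of $i$ is not inverted, this holds by Definition 1. Otherwise, choose an order in which $i$ is last. Before the last step, $i$ reports $x_i$ and the BS is at $y$, so $T_i\ge\rho(x_i,y)$. The last step preserves $T_i$. All orders end at the same profile, which proves (2).

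By (2) and convexity, the cost at $\mathbf x^*$ is at least
$$\frac\beta2\big(\rho(q,y)+\rho(-q,y)\big)\ge\beta\Big(1+\frac{a_1^2+a_2^2}2\Big)^{\alpha/2}.$$
The profile $\mathbf x^*$ occupies two points at distance at most $\hat a_1+\hat a_2$, with $\tau=1$. Their midpoint gives $\mathrm{OPT}(\mathbf x^*)\le(1+(\hat a_1+\hat a_2)^2/4)^{\alpha/2}$. Lemma 2 completes the proof. ∎

Thus there is a profile in which all workers stand almost beneath the BS, yet each must be served as if it were at a corner. Inversion also rules out optimal placement, however much power is spent.

**Corollary 1.** *Without uplink costs, no deterministic strategyproof mechanism always chooses the location that attains OPT.*

*Proof.* The optimal location lies in the convex hull of the reports and is the zero of $\sum_iw_i\nabla_y\rho(x_i,y)$. In the profile $\mathbf x$ above, some report is at distance more than $1$ from it. Inverting this report changes exactly one term of the sum, so the optimum moves. By Lemma 1, the BS does not. ∎

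### B. Worst-case performance with uplink costs

With uplink costs, an inversion may move the BS, but only slightly.

**Lemma 3.** *Let $x,y\in\mathcal A$ with $a=|x-y|>3/2$, let $x^*$ be the inverse of $x$ about $y$, and put $g(z)=|z-y|/d(x^*,z)$. Suppose that a deterministic strategyproof mechanism moves the BS from $z$ to $z'$ when worker $i$ changes its report from $x$ to $x^*$. If $g(z)\le1/3$, then $g(z')\le g(z)+C_0\theta_i/R$.*

*Proof.* Take $y$ as the origin. For every point $v$,
$$\frac{|v|}{2+|v|}\le g(v)\le|v|. \tag{3}$$
In particular, $g(v)\le1/3$ implies $|v|\le3g(v)\le1$.

Write $A=\rho(x,z)$, $B=\rho(x^*,z)$, $\phi=A/B$ and $g=g(z)$. Primes denote the same quantities at $z'$. We may assume $g'>g$. By (1), $\phi=a^\alpha(1-\lambda g^2)^{\alpha/2}$ with $\lambda=1-a^{-2}\in[5/9,1]$. Since $s^p-t^p\ge s^{p-1}(s-t)$ for $s\ge t\ge0$ and $p\ge1$, we obtain
$$\phi-\phi'\ge a^\alpha(g'^2-g^2)/C>0. \tag{4}$$

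Let $T,T'$ be the old and new powers of worker $i$. The two incentive constraints are
$$T\frac{B'}B+\gamma_iB'(B'-B)\ \le\ T'\ \le\ T\frac{A'}A+\gamma_iA'(A'-A). \tag{5}$$
Comparing the outer expressions, dividing by $B'$ and using $T\ge A$, we get
$$\phi-\phi'\le\Delta:=\gamma_i\big[\phi'(A'-A)-(B'-B)\big].$$
By (4), it remains to show that $\Delta\le Ca^\alpha(g+g')\theta_i/R$.

*Case 1: $|z'|\le3$.* We have $\phi'\le a^\alpha$ by (1) and $|z'-z|\le5(g+g')$ by (3). The bound follows from (F2).

In the other two cases $|z'|>3$. Then $g'\ge3/5$, so it suffices to show $\Delta\le Ca^\alpha\theta_i/R$. Moreover, $B'\ge B$ and $d(x^*,z')\ge|z'|/2$. By (F1), $\phi'\le(1+2a/|z'|)^\alpha$.

*Case 2: $3<|z'|\le a$.* By (F2),
$$\Delta\le\gamma_i\phi'|A'-A|\le(3a/|z'|)^\alpha\,\alpha\theta_i|z'|/R\le Ca^\alpha\theta_i/R .$$

*Case 3: $|z'|>\max\{3,a\}$.* Here $\phi'\le3^\alpha$. Since $\phi'A'-B'=(\phi'+1)(A'-B')$,
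$$\Delta\le(\phi'+1)\gamma_i|A'-B'|+\gamma_iB .$$
The first term is at most $Ca\theta_i/R$ by (F2), because $|x-x^*|\le a$. The second is at most $C\theta_i/R$, because $B\le5^{\alpha/2}$. ∎

For large crowds we use a bound on individual influence. Let $X_1,\dots,X_N$ be independent and finitely supported. For a function $F$ of these variables, let $I_i(F)$ be the largest difference $\mathbb E[F\mid X_i=p]-\mathbb E[F\mid X_i=q]$ over support points $p,q$.

**Lemma 4.** *If $0\le F\le J$ and every support point has probability at least $\delta$, then $\sum_iw_iI_i(F)\le J\sqrt{w_{\max}/\delta}$.*

*Proof.* The variables $F_i=\mathbb E[F\mid X_i]-\mathbb EF$ are projections of $F-\mathbb EF$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbb EF_i^2\le\operatorname{Var}F\le J^2/4$. Also $\mathbb EF_i^2\ge\delta I_i(F)^2/2$. Now apply the Cauchy–Schwarz inequality with $\sum_iw_i^2\le w_{\max}$. ∎

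**Theorem 2.** *For any $\theta_1,\dots,\theta_N\in[0,1]$, every deterministic strategyproof mechanism satisfies:*

*(a) $\Gamma\ge\beta R^\alpha(1-C\sigma/R)$ if $R\ge8$, where $\sigma=\sum_i\theta_i\le N$;*

*(b) $\Gamma\ge\Lambda\,(1-6\bar\rho^2w_{\max}^{1/3})$.*

*Proof.* (a) We may assume $\xi:=12C_0\sigma/R\le1$, since otherwise the claim is trivial for large $C$. Start from $\mathbf x$ and $y$ as in Theorem 1, and form $\mathbf x^*$ by inverting the reports at distance more than $3/2$ from $y$. Process one cluster completely before the other. Any inverted worker can be made last in such an order.

The function $g$ is the same for all workers of a cluster. During the first cluster, it starts at $0$ and stays at most $C_0\sigma/R$ by Lemma 3. By (3), the function $g$ of the second cluster starts at most $3C_0\sigma/R$, so it stays at most $4C_0\sigma/R\le1/3$. Hence the BS always remains within $\xi$ of $y$.

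If $i$ is inverted last, apply the left inequality in (5) with $T\ge A$ and $\gamma_iB'\le1$. By (F2),
$$T_i(\mathbf x^*)\ge AB'/B-|B'-B|\ge(1-C\xi)\rho(x_i,y).$$
If $i$ is not inverted, the same bound follows from Definition 1 and (F2). Thus (2) holds up to the factor $1-C\xi$. We finish as in Theorem 1, using Lemma 2 with $\tau=3/2$.

(b) Put $\delta=w_{\max}^{1/3}$. We may assume $6\bar\rho^2\delta<1$. Fix a corner $q$. Independently, let each $X_i$ equal $q$ or $-q$ with probability $\delta$ each, and $0$ otherwise. Let $Y$ be the BS location, and put
$$B=\rho(0,Y),\qquad F_\pm=\rho(\pm q,Y)/B,\qquad\mu=\mathbb E[1/B]\ge1/\Lambda .$$
A worker at $0$ does not gain by reporting $\pm q$, which would earn it $T_i\ge\rho(\pm q,Y)$. Averaging over the other workers and using $\gamma_i\le1$ gives
$$\mathbb E[T_i/B\mid X_i=0]\ge\mathbb EF_\pm-I_i(F_\pm)-I_i(B).$$
By convexity, $(F_++F_-)/2\ge\Lambda/B$. Average over the two signs and apply Lemma 4 with $J=\bar\rho$:
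$$\mathbb E\Big[\sum_iw_iT_i/B\Big]\ge(1-2\delta)(\Lambda\mu-2\bar\rho\delta).$$
Let $W$ be the total share at $\pm q$. Then $\mathrm{OPT}\le1+\Lambda W$ and $\mathbb EW=2\delta$, so the left side is at most $\Gamma(\mu+2\delta\Lambda)$. Dividing by $\mu$ gives
$$\Gamma(1+2\delta\Lambda^2)\ge\Lambda(1-2\delta)(1-2\bar\rho\delta),$$
which implies (b). ∎

### C. Expected performance under Bayesian settings

Two of the mechanisms in [1] exploit a prior or historical data. In our model, for a large independent crowd, only the supports of the distributions matter. Let worker $i$ be confined to $Z_i\subseteq Z$, where $Z\subset\mathcal A$ is a set of $k$ sites. The best mechanism that ignores the reports then costs
$$L_{\rm FIX}=\min_{y\in\mathcal A}\sum_iw_i\max_{q\in Z_i}\rho(q,y).$$

**Theorem 3.** *Suppose that there are no uplink costs, that the locations $X_i\in Z_i$ are independent, and that each point of $Z_i$ has probability at least $\delta$. Every deterministic strategyproof mechanism on $\prod_iZ_i$ has expected cost at least*
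$$L_{\rm FIX}-k^2\bar\rho\,(\log\bar\rho)\sqrt{w_{\max}/\delta}.$$

*Proof.* Fix the other reports, and let $(y_p,T_p)$ be the outcome for worker $i$ when it reports $p$. Multiplying the two incentive constraints as in Lemma 1 gives
$$D_i(p,q):=\log\frac{\rho(p,y_q)\,\rho(q,y_p)}{\rho(p,y_p)\,\rho(q,y_q)}\ge0 .$$
The constraint for $p$, together with $T_q\ge\rho(q,y_q)$, gives $T_p\ge\rho(q,y_p)e^{-D_i(p,q)}$. Therefore, with $Y$ the BS location,
$$T_i\ge\max_{q\in Z_i}\rho(q,Y)-\bar\rho\sum_{q\in Z_i}D_i(X_i,q).$$
Put $F_s=\log\rho(s,Y)\in[0,\log\bar\rho]$ for $s\in Z$. We have $D_i(p,p)=0$. For $p\ne q$, the mean of $D_i(p,q)$ over the other workers is at most $I_i(F_p)+I_i(F_q)\le\sum_{s\in Z}I_i(F_s)$. Take expectations, sum with the weights $w_i$, and apply Lemma 4 to each $F_s$. ∎

## V. Randomized Deployment and Charging Mechanisms

In this section the shares are equal, the $\theta_i\in[0,1]$ are arbitrary, and
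$$K=\sqrt{\min\{N,R^\alpha\}} .$$

**Theorem 4.** *For equal shares, every randomized mechanism that is strategyproof in expectation has $\Gamma\ge K/C$. Some such mechanism has $\Gamma\le CK$.*

### A. Lower bound

Choose $q\in\mathcal A$ with $|q|^\alpha=K^2$. Suppose that worker $i$ reports $q$ and the others report $0$, and let $Y$ be the random BS location. Then $\mathrm{OPT}\le1+\rho(q,0)/N\le C$. The expected cost is at least $\frac12\mathbb E\rho(0,Y)$, so $\mathbb E\rho(0,Y)\le C\Gamma$.

If worker $i$ is really at $0$, then by (F1) and Jensen's inequality this report gives it utility at least
$$\mathbb E\frac{\rho(q,Y)}{\rho(0,Y)}-1\ \ge\ \mathbb E\frac{2^{1-\alpha}K^2}{\rho(0,Y)}-2\ \ge\ \frac{K^2}{C\Gamma}-2 .$$
When all workers truthfully report $0$, the utility of $i$ is at most $\mathbb ET_i$, and $\mathrm{OPT}=1$. Strategyproofness and averaging over $i$ give $\Gamma\ge K^2/(C\Gamma)-2$. Since $\Gamma\ge1$, we conclude that $3\Gamma^2\ge K^2/C$. ∎

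### B. The random charging visit mechanism

The random charging visit (RCV) mechanism combines two ideas. First, the BS usually stands away from the crowd, which limits the gain from a false claim of distance. Second, it occasionally visits a point close to a reported location and radiates a bonus there. The bonus is worth little to a worker that is elsewhere.

**The usual location.** Given the reports, let $y^{\rm opt}$ attain $S=\mathrm{OPT}(\mathbf x)$, and put $s=\min\{R,(KS)^{1/\alpha}\}$. The segment from $y^{\rm opt}$ to a farthest corner has length at least $R$. Consider its three points at distances $0$, $s/2$ and $s$ from $y^{\rm opt}$. Let $y_0$ be one with the fewest reports at distance less than $s/4$. Define
$$Q_i(x)=\frac1{N-1}\sum_{j\ne i}\rho(x,x_j)\ge1 .$$

**Lemma 5.** *We have $\frac1N\sum_i\rho(x_i,y_0)\le CKS$ and $\frac1N\sum_iQ_i(x_i)\le CS$. For all $i$ and all $x\in\mathcal A$,*
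$$\rho(x_i,y_0)/\rho(x,y_0)\le CKQ_i(x).$$

*Proof.* The first two bounds follow from (F1) with intermediate point $y^{\rm opt}$. For the third, $\bar\rho\le(3R)^\alpha$ and $S\ge1$ give
$$\rho(x_i,y^{\rm opt})\le\min\{NS,\bar\rho\}\le3^\alpha\min\{K^2S,R^\alpha\}\le3^\alpha Ks^\alpha .$$
Hence $\rho(x_i,y_0)\le CKs^\alpha$. The three open discs of radius $s/4$ are disjoint. So at least $N-1-\lfloor N/3\rfloor\ge(N-1)/2$ of the other workers' reports are at distance at least $s/4$ from $y_0$. With (F1), this gives
$$\tfrac12(s/4)^\alpha\le Q_i(y_0)\le2^{\alpha/2}\rho(x,y_0)Q_i(x).$$
Combining the two estimates proves the claim. ∎

**The visits.** Let $\varepsilon=1/\bar\rho$. Given visit points $z_1,\dots,z_N\in\mathcal A$, let $Y=y_0$ with probability $1-\varepsilon$, and $Y=z_j$ with probability $\varepsilon/N$ for each $j$. If the BS used $T_i=\rho(x_i,Y)$, worker $i$ with true location $x$ would have expected utility
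$$G_i(x)=\mathbb E\Big[\frac{\rho(x_i,Y)}{\rho(x,Y)}-\gamma_i\rho(x,Y)\Big].$$
By Lemma 5, (F3), $\varepsilon\bar\rho=1$ and $\theta_i\le1$, for any visit points we have
$$|G_i|,\ |\nabla G_i|,\ \|\nabla^2G_i\|\le C_1KQ_i\quad\text{on }\mathcal A. \tag{6}$$

The bonus will raise the truthful utility to a target that does not depend on the worker's own report:
$$U_i(x)=HK\,\omega(x)\,\tilde Q_i(x),\qquad\tilde Q_i(x)=\frac1{N-1}\sum_{j\ne i}(M^2+|x-x_j|^2)^{\alpha/2}.$$
Here $\omega(x)=\exp(-\eta\chi(x^{(1)})-\eta\chi(x^{(2)}))$, where $x^{(1)},x^{(2)}$ are the coordinates of $x$ and $\chi(t)=e^{t-\ell}+e^{-t-\ell}$. The factor $\omega$ serves only to keep the visits inside $\mathcal A$.

**Lemma 6.** *There are $\eta,M,H>0$, depending only on $\alpha$, with the following property. For all reports there exist $z_1,\dots,z_N\in\mathcal A$ and numbers $0<b_i\le CU_i(x_i)$ such that, for every $i$,*
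$$G_i(x)+\frac{b_i}{\rho(x,z_i)}\le U_i(x)\quad\text{for all }x\in\mathcal A,\text{ with equality at }x=x_i. \tag{7}$$

*Proof.* First fix arbitrary visit points. On $[-\ell,\ell]$ we have $|\chi|,|\chi'|,|\chi''|\le2$. Since $\ell\ge\sqrt2$, we also have $\chi'\ge e^{-1}-e^{1-2\ell}>1/5$ on $[\ell-1,\ell]$.

Take $\eta\le1/8$ and $M\ge10$. Then $\frac12\le\omega\le1$ and $U_i\ge HKQ_i/2$. For large $H$, (6) shows that $V=U_i-G_i$ satisfies $U_i/2\le V\le2U_i$. Write
$$\log V=\log(HK)+\log\omega+\log\tilde Q_i+\log(1-G_i/U_i).$$
The first and second derivatives of the last three terms are $O(\eta)$, $O(1/M)$ and, by (6), $O(1/H)$, respectively. Choose $\eta$ small, and then $M$ and $H$ large. The function $\psi=-\frac2\alpha\log V$ then has two properties on $\mathcal A$:

1. $|\nabla\psi|\le1/10$ and $\|\nabla^2\psi\|\le1/10$.
2. For $k=1,2$, we have $\partial_k\psi>0$ where $x^{(k)}\ge\ell-1$, and $\partial_k\psi<0$ where $x^{(k)}\le1-\ell$.

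Put $\Psi=e^\psi=V^{-2/\alpha}$ and $p=\nabla\psi(x_i)$. We claim that, whenever $x_i+v\in\mathcal A$,
$$\Psi(x_i+v)/\Psi(x_i)\le1+p\cdot v+|v|^2/2. \tag{8}$$
If $|v|\le10$, property 1 gives $\|\nabla^2\Psi\|\le0.11e\,\Psi(x_i)\le\Psi(x_i)$ along the segment, and Taylor's theorem applies. If $|v|\ge10$, we use $\tilde Q_i(x_i)\le(1+|v|/M)^\alpha\tilde Q_i(x_i+v)$. The left side of (8) is then at most $8(1+|v|/M)^2\le0.32|v|^2$, while the right side is at least $0.49|v|^2$. This proves (8).

Let $\nu_i=p/(1+\sqrt{1-|p|^2})$, so that $2\nu_i/(1+|\nu_i|^2)=p$ and $|\nu_i|\le1/10$. By property 2, $x_i-\nu_i\in\mathcal A$. Each $\nu_i$ depends continuously on the visit points. Brouwer's theorem on $\mathcal A^N$ therefore gives visit points with $z_i=x_i-\nu_i$ for all $i$. For these points, (8) yields
$$\frac{d(x_i+v,z_i)^2}{d(x_i,z_i)^2}=1+p\cdot v+\frac{|v|^2}{1+|\nu_i|^2}\ \ge\ \frac{\Psi(x_i+v)}{\Psi(x_i)} .$$
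Equivalently, $V(x)\rho(x,z_i)$ is minimized over $\mathcal A$ at $x=x_i$. Taking $b_i=V(x_i)\rho(x_i,z_i)$ proves (7), and $b_i\le CU_i(x_i)$. ∎

> **Algorithm 1: RCV mechanism**
>
> **Input:** reports $x_1,\dots,x_N$. **Output:** location $y$ and powers $T_1,\dots,T_N$.
>
> 1. Compute $y_0$, and choose $z_i$ and $b_i$ as in Lemma 6.
> 2. With probability $1-\varepsilon$, set $y=y_0$. Otherwise, draw a worker $j$ uniformly and set $y=z_j$.
> 3. Set $T_i=\rho(x_i,y)$ for all $i$.
> 4. If a worker $j$ was drawn, increase $T_j$ by $Nb_j/\varepsilon$.

*Proof of the upper bound in Theorem 4.* Step 3 keeps every promise in every outcome. The expected utility of worker $i$ with true location $x$ is the left side of (7). It is thus at most $U_i(x)$ for every report, and equal to $U_i(x)$ for the truthful report. Since $U_i$ depends only on the other workers' reports, the mechanism is strategyproof in expectation.

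By Lemmas 5 and 6 and $U_i\le HKM^\alpha Q_i$, the expected cost is at most
$$\frac1N\sum_i\rho(x_i,y_0)+\varepsilon\bar\rho+\frac1N\sum_ib_i\le CKS .\qquad∎$$

## VI. Numerical Example and Discussions

The geometry of [1] has $R^2=200$ and $\alpha=2$. Take an even number of workers with equal shares. If the received power is independent of the report, the median has ratio at most $2$ [1]. In our model without uplink costs, Theorem 1 and Proposition 1 place the best deterministic ratio between $200$ and $201$. Thus the reports improve the worst-case guarantee by less than $0.5\%$.

The results rest on physical assumptions. Harvesting is linear, and the link gain depends on the true distance alone. The lower bounds need not hold if the BS can verify distances, or if a false report causes a loss of beam alignment. The RCV mechanism uses rare bursts of very high power and large constants. It establishes the optimal order of growth, and we do not propose it as a practical design.

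One regime is not settled. With positive uplink costs, Theorem 2(a) is informative only when $\sum_i\theta_i$ is small compared with $R$, and Theorem 2(b) only for very large crowds. We have not determined the deterministic ratio between these ranges. Theorems 1 and 4 have no such gap.

## VII. Conclusion

We have studied BS deployment when the charging power that rewards a worker decays with its private distance. For evenly splittable shares and no uplink costs, the best deterministic strategyproof mechanism improves on ignoring the reports by a factor of at most $(1+R^{-2})^{\alpha/2}$. With uplink costs, ignoring the reports remains asymptotically optimal in two regimes. For equal shares and unlimited peak power, lotteries reduce the ratio to $\Theta(\sqrt{\min\{N,R^\alpha\}})$. The trade-off between peak power and expected cost remains open.
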